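\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\pr}{\mathbb P}
\newcommand{\mean}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large\bf Buffer occupancy asymptotics in rate proportional FIFO networks: a corrected exponent and conditions for exact power laws}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study subcritical networks of FIFO fluid buffers with fixed loop-free routes, fed by Poisson sessions with Pareto-type lengths. Ozturk, Mazumdar and Likhanov stated that each stationary buffer content has a tail of power order, with an exponent given by a static knapsack problem. We show that this exponent can be wrong already for two nodes, and we replace it by one that accounts for the timing of the long sessions. At every node where the new exponent is finite, we find the exact asymptotics of the probability of exceeding a level $z$ at time $Tz$ after an empty start, for large fixed $T$, together with a stationary lower bound. Under a robustness condition we find the exact stationary asymptotics, constant included, for the total content of any set of nodes that is fed through a feedforward part to which it returns no traffic. We verify the condition, for almost all capacities, in three cases: the whole of an arbitrary network, the root of a tree with one-hop cross traffic, and feedforward nodes whose exponent is at most twice that of the heaviest single session.

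\medskip
\emph{Keywords:} Fluid networks; FIFO; Exact tail asymptotics; Long-tailed sessions; Knapsack problem.
\end{abstract}

\section{Introduction}

When session lengths have power tails, a large buffer is typically filled by a few very long sessions, while the remaining traffic stays near its mean. The overflow probability then decays as a power of the buffer size. To dimension a buffer one needs to know which sessions are responsible, since they fix the exponent, and one needs the constant in front of the power.

For a single node both questions are well understood. Likhanov and Mazumdar \cite{LM} showed that for heterogeneous $M/G/\infty$ input the exponent solves a knapsack problem. Exact asymptotics were derived by Borst and Zwart \cite{BZ} for this input and by Zwart, Borst and Mandjes \cite{ZBM} for on-off sources, away from a critical case of zero drift.

Less is known for networks. There are exact results for tandem queues \cite{BF,LiM} and for certain feedforward networks under generalized processor sharing \cite{UB}, in regimes where one large input causes the overflow. Chen, Blanchet, Rhee and Zwart \cite{CBRZ}, building on \cite{RBZ}, treat several large jumps in a single-class fluid network over a finite horizon. Sharifnassab and Tsitsiklis \cite{ST} characterize robust finiteness of mean queue lengths under Max-Weight scheduling by a fluid model with jumps, and show that the timing of the jumps matters.

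The closest work is that of Ozturk, Mazumdar and Likhanov \cite{OML}, whose model we use. Their main theorem states that the stationary tail at a node has order $z^{-\kappa}$, where $\kappa$ is the least cost of a set of long sessions that overloads the node \emph{while all of them are active}. They leave the constant open. That formula misses a mechanism. A long session holds back other traffic at a congested node. When the session ends, this traffic is released faster than its mean rate, and it can overload a node that the session never visits. The effect is related to the induced burstiness of \cite{BBJ}. Example 1 below shows that it can make the exponent of \cite{OML} wrong by an arbitrarily large amount.

In this paper we define an exponent $\kappa_m$ for node $m$ by letting the long sessions start and stop at arbitrary times. When it is finite, we prove the following.
\begin{enumerate}
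\item In every subcritical network, $\kappa_m$ is the exact exponent over large time horizons proportional to $z$, and we give the constant. The stationary tail is at least of order $z^{-\kappa_m}$.
\item Under a robustness condition (R), the stationary tail is asymptotic to $K_mz^{-\kappa_m}$, where $K_m$ is a finite-dimensional integral. This applies to every node of a feedforward network, and to the nodes of smallest exponent in an arbitrary network. Some such condition is needed even for one node.
\item For trees with one-hop cross traffic, $\kappa_m$ solves an explicit knapsack problem, and (R) holds outside an explicit null set of capacities. We also verify (R) in two other cases.
\end{enumerate}
We do not obtain a matching stationary upper bound at a node that can be reached from a node of smaller exponent lying on a cycle.

The main difficulty is that a very full FIFO buffer acts as a delay line. A session of length $z$ that occurred much more than $z$ time units ago can therefore cause an overflow now. We deal with this by approximating the network with an accuracy that depends on the distance to a few random times in the past. Three ingredients are borrowed. The entropy in the appendix is that of Bramson \cite{Br}, which we also apply in overload. Continuing a fluid solution through phases of constant rates follows \cite{KS,CCL}. Expressing robustness through small time-varying changes of the rates follows \cite{ST}.

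Section 2 describes the model and collects three lemmas. Section 3 states and proves the main result. Section 4 works out three examples, and Section 5 lists what remains open.

\section{Model and Preliminaries}

There are $M$ nodes with capacities $C_m$ and infinite buffers, and a finite set $\N$ of classes. Each class follows a fixed route that visits no node twice, and $\N_m$ is the set of classes that visit $m$. Draw an arc from $k$ to $m$ if they are consecutive on some route. The network is \emph{feedforward} if this graph has no directed cycle.

A session $(n,s,\ell)$ has class $n$ and transmits at rate $r_n>0$ during $[s,s+\ell)$. The sessions form a Poisson process $\Pi$ on $\N\times\mathbb Z\times\{1,2,\dots\}$ with intensity $\mu\{(n,s,\ell)\}=\lambda_n\pr\{\tau_n=\ell\}$, where
\[
\pr\{\tau_n>x\}\sim\alpha_nx^{-1-\beta_n},\qquad \lambda_n,\alpha_n,\beta_n>0 .
\]
Let $X_n$ be the cumulative traffic of class $n$, let $\rho_n=\lambda_nr_n\mean\tau_n$, and let $\beta_{\min}=\min_n\beta_n$. A vector $a$ of positive rates is \emph{subcritical} if $\sum_{n\in\N_m}a_n<C_m$ for all $m$. We assume throughout that $\rho$ is subcritical.

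For a cumulative function we write $X(s,t)=X(t)-X(s)$, and $X(I)$ for its increment over an interval $I$. The $\ell^1$ norm is $|\cdot|$. The letter $c$ denotes constants that may change from line to line, and $O(\cdot)$ denotes an upper bound only.

\subsubsection*{Dynamics}

A \emph{trajectory} on a time interval consists of nondecreasing, locally Lipschitz arrival and departure functions $A^m_n,D^m_n$, $n\in\N_m$. At the first node of a route $A^m_n$ is the input of class $n$. At a later node it is the departure function of the preceding node. Let $A^m,D^m$ be the sums over classes, let $W^m=A^m-D^m$ be the buffer content, and let $Q=\sum_mW^m$. We require:
\begin{itemize}
\item[(T1)] $W^m\ge0$ and $\dot D^m\le C_m$, with equality almost everywhere on $\{W^m>0\}$.
\item[(T2)] $A^m_n=F^m_n\circ A^m$ and $D^m_n=F^m_n\circ D^m$ for some nondecreasing functions with $\sum_nF^m_n(v)=v$.
\end{itemize}
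Condition (T2) says that bits leave in order of arrival. A bit that arrives at time $t$ leaves at time $\phi_m(t)=t+W^m(t)/C_m$, so $D^m_n\circ\phi_m=A^m_n$. Hence bits that arrive at rates $x=(x_n)$ leave at rates
\begin{equation}\label{rates}
C_m\,x/|x|\quad\text{if they have to wait},\qquad x\quad\text{otherwise}.
\end{equation}
This is the rate proportional rule of \cite{OML}, and FIFO is the order of service used in the proof there. We let traffic flow continuously within slots. Example 1 shows that the failure of the static exponent is not caused by these conventions.

At one node, with the index dropped, (T1) gives
\begin{equation}\label{refl}
W(t)=\max\Big\{W(t_0)+A(t_0,t)-C(t-t_0),\ \max_{t_0\le v\le t}\big[A(v,t)-C(t-v)\big]\Big\}.
\end{equation}
Take a second trajectory $A',D'$ of the node, possibly with another capacity, and let $\sigma$ satisfy $A(\sigma)=D(t)$. By (T2), $D_n(t)=A_n(\sigma)$ and $|A'_n(\sigma)-D'_n(t)|\le|A'(\sigma)-D'(t)|$. Therefore
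\begin{equation}\label{fifo}
|D_n-D'_n|(t)\le|A_n-A'_n|(\sigma)+|A-A'|(\sigma)+|D-D'|(t).
\end{equation}
Applying (\ref{refl}) and (\ref{fifo}) node by node gives a Lipschitz property.
\begin{itemize}
\item[(L)] In a feedforward network started empty, changing the inputs by at most $\Delta$ in the supremum norm changes all flows and contents by at most $c\Delta$.
\end{itemize}

Networks with cycles need more care. Call a locally Lipschitz function \emph{right-linear} if it is affine on a right neighbourhood of every point.

\begin{lem}\label{basic}
(i) For a right-linear input on $[t_0,t_1]$ there is exactly one trajectory with $Q(t_0)=0$. If the input rates $a_n$ are constant, this trajectory is linear. Its arrival rates $a^m_n$ equal $a_n$ at the first node of route $n$, and
\begin{equation}\label{fixed}
a^m_n=a^k_n\min\Big\{1,\ C_k\Big/\sum_{j\in\N_k}a^k_j\Big\}\quad\text{if $k$ immediately precedes $m$ on route $n$}.
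\end{equation}
(ii) For each compact set $\K$ of subcritical vectors there is a constant $B$ such that every trajectory on $[t_0,t_1]$ with constant input rates in $\K$ has $Q(t)=0$ for $t_0+BQ(t_0)\le t\le t_1$.
\end{lem}
\noindent{\bf Proof.} See Appendix A. Part (ii) is a uniform version of the stability theorem of \cite{Br}.

\medskip
Departure functions and the functions $F^m_n$ are uniformly Lipschitz, and (T1) and (T2) are preserved under uniform limits. The Arzel\`a--Ascoli theorem and part (i) therefore give a continuity property.
\begin{itemize}
\item[(C)] Suppose a sequence of trajectories on $[t_0,t_1]$ has $Q(t_0)\to0$, and its inputs converge uniformly to a right-linear input. Then it converges uniformly to the trajectory of that input started empty.
\end{itemize}

\begin{lem}\label{stable}
Fix a compact set $\K$ of subcritical vectors, an integer $N_1$, and $\theta>0$. There is $\eta>0$ with the following property. Let $z>0$, and let $Y$ be an input whose rate is a $\K$-valued step function with at most $N_1$ jumps. If a trajectory on $[t_0,0]$ with input $X$ satisfies
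\[
Q(t_0)\le\eta(z+|t_0|),\qquad |X(t,0)-Y(t,0)|\le\eta(z+|t|)\quad(t_0\le t\le0),
\]
then $Q(t)\le\theta(z+|t|)$ on $[t_0,0]$.
\end{lem}
\begin{proof}
We may assume $\theta B<1$. Take counterexamples with $\eta_j\to0$, and let $t_j$ be the first time at which $Q(t_j)=\theta(z_j+|t_j|)$. Move the origin to $t_j$, and divide times and volumes by $z_j+|t_j|$. Now $Q(0)=\theta$ and $Q(t)\le\theta(1+|t|)$ for $t\le0$, and the input error is at most $2\eta_j(1+|t|)$.

Along a subsequence the initial times converge to some $t_-\ge-\infty$. We have $t_-<0$, since $Q$ grows no faster than the input. Along a further subsequence the trajectories converge to one whose input rate is a $\K$-valued step function with at most $N_1$ jumps.

If $t_-$ is finite, the limit starts empty. If $t_-=-\infty$, its input rate is constant on some half-line $(-\infty,t']$. Since $t+B\theta(1+|t|)<t'$ for very negative $t$, Lemma \ref{basic}(ii) gives $Q(t')=0$. In both cases Lemma \ref{basic}(ii), applied to the successive steps, gives $Q(0)=0$. This is a contradiction.
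\end{proof}

\subsubsection*{The stationary regime}

By the ergodic theorem,
\begin{equation}\label{lln}
e_z(X):=\sup_{t\le0}\frac{\big|X(t,0)-\rho|t|\big|}{z+|t|}\longrightarrow0\quad\text{a.s. as }z\to\infty .
\end{equation}
Take $\eta$ from Lemma \ref{stable} for $\K=\{\rho\}$ and $\theta=1$. With positive probability no session that started before time $0$ lasts beyond it, and later arrivals are independent of these sessions. So for large $z_0$ and $b=Mz_0/\min_mC_m$, the event that $e_{z_0}(X)\le\eta$ and $X(0,b)=0$ has positive probability.

On this event every trajectory started empty before time $0$ has $Q(0)\le z_0$. It is then empty at time $b$, because each bit needs at most $M$ services. By ergodicity, shifts of this event occur arbitrarily far in the past. Hence the trajectories started empty at $t_0$ eventually coincide on any given half-line as $t_0\to-\infty$. Their limit is the stationary trajectory, and it is empty at arbitrarily early times. We write $W^m(0)$ for the stationary content.

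\subsubsection*{Short sessions}

The next lemma separates long sessions from short ones, with a threshold that varies in time and may depend on the sample path.

\begin{lem}\label{short}
Fix $p>0$ and $q\ge2$. There is a constant $c$ such that, for all small $\eta>0$ and all $\eps>0$ small enough in terms of $\eta$, the following hold on an event $\G_z$ of probability $1-o(z^{-p})$.

(i) $|I|/c\le X_n(I)\le c|I|$ for all intervals $I\subset[-z^q,0]$ with $\sqrt z\le|I|\le2\sqrt z$.

(ii) Let $d$ be any $1$-Lipschitz function on $(-\infty,0]$ with $d(t)\ge z+(|t|-z^q)^+$. Call a session \emph{$d$-long} if $s<0$ and $\ell>\eps d(s)$, and let $X^L$ be the traffic of all other sessions. There are step functions $\rho_n(\cdot)$ within $\eta$ of $\rho_n$ such that
\[
\Big|X^L_n(t,0)-\int_t^0\rho_n(v)\,dv\Big|\le c\eta\,d(t),\qquad t\le0 .
\]
\end{lem}
\begin{proof}
Fix a class $n$ and an interval $I$ of length $h$. Let $g\le r_n\ell$ be the traffic that a class $n$ session sends in $I$, and let $S_y(I)$ be the sum of $g$ over those of length at most $y$. For $0<\gamma<\min(1,\beta_{\min})$ we have $\int g\,d\mu=\rho_nh$ and $\int g^{1+\gamma}d\mu=O(h)$.

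Given $P$, put $v=2P\log h/(\eta h)$. Choose $\eps_0\in(0,1)$ so that $e^{vg}\le h^{\gamma/2}$ when $\ell\le\eps_0h$. Since $e^x-1\le x+x^{1+\gamma}e^x$ for $x\ge0$,
\[
\log\mean e^{vS_{\eps_0h}(I)}\le v\rho_nh+O(v^{1+\gamma}h^{1+\gamma/2})=v\rho_nh+o(1).
\]
Thus $\pr\{S_{\eps_0h}(I)>(\rho_n+\eta/2)h\}=O(h^{-P})$. Next choose a constant $b$ with $\mean S_b(I)\ge(\rho_n-\eta/4)h$. The inequality $e^{-x}-1\le-x+x^2/2$ shows in the same way that $\pr\{S_b(I)<(\rho_n-\eta/2)h\}$ is exponentially small in $h$.

Take $P$ large, sum over intervals with integer endpoints, and round the endpoints of the others. With probability $1-o(z^{-p})$,
\begin{equation}\label{regular}
(\rho_n-\eta)|I|\le S_b(I)\le S_{\eps_0|I|}(I)\le(\rho_n+\eta)|I|
\end{equation}
for all $I\subset[-|I|^{2q},0]$ with $|I|\ge\sqrt z$.

The number of sessions longer than $\eps_0\sqrt z$ that meet a given interval of length $2\sqrt z+2$ is Poisson with mean $O(z^{-\beta_{\min}/2})$. Fix $N_0>2(p+q)/\beta_{\min}$. With probability $1-o(z^{-p})$, no interval in (i) meets $N_0$ such sessions. Together with (\ref{regular}) this proves (i).

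For (ii), put $t_0=0$ and $t_{i+1}=t_i-\eta d(t_i)$. For large $z$, (\ref{regular}) applies to every cell $I=[t_{i+1},t_i]$. A session that meets $I$ has $d(s)\le2d(t_i)+\ell$. If it is not $d$-long and $\eps\le\eta\eps_0/4$, it follows that $\ell\le\eps_0|I|$. Also, for large $z$ no session of length at most $b$ is $d$-long. So $S_b(I)\le X^L_n(I)\le S_{\eps_0|I|}(I)$. Let $\rho_n(\cdot)=X^L_n(I)/|I|$ on $I$. The error in (ii) vanishes at the points $t_i$ and is at most $(\rho_n+\eta)|I|$ inside $I$.
\end{proof}

\section{Main Result and Proofs}

We first define the exponent and the constant. A \emph{configuration} $\omega$ is a finite list of sessions with real starting times and positive real lengths. It has \emph{type} $J=(J_n)$ if it contains $J_n$ sessions of class $n$, and its \emph{cost} is $\kappa(J)=\sum_nJ_n\beta_n$. Let $X^\omega$ be the input consisting of these sessions and the constant rates $\rho$. Start the network empty before the first session, and let $w^m(\omega)$ be the content of buffer $m$ at time $0$. Define
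\begin{equation}\label{kappa}
\kappa_m=\min\{\kappa(J):\ w^m(\omega)>0\text{ for some $\omega$ of type }J\},\qquad\min\emptyset=\infty .
\end{equation}
On $\{s<0,\ \ell>0\}$ let $\nu_n(ds,d\ell)=\lambda_n\alpha_n(1+\beta_n)\ell^{-2-\beta_n}\,ds\,d\ell$, and put
\begin{equation}\label{const}
\nu_J=\bigotimes_n\frac{\nu_n^{\otimes J_n}}{J_n!},\qquad K_m=\sum_{J:\ \kappa(J)=\kappa_m}\nu_J\{w^m>1\}.
\end{equation}
Let $K_m(T)$ be the same sum with all starting times restricted to $(-T,0)$.

By (C), $w=(w^m)$ is continuous. By uniqueness, multiplying all starting times and lengths by $x>0$ multiplies $w$ by $x$. If $\kappa_m<\infty$, it follows that $K_m(T)\uparrow K_m\in(0,\infty]$. In particular $K_m(T)>0$ for large $T$.

For a set $V$ of nodes, write $W^V=\sum_{m\in V}W^m$ and $\kappa_V=\min_{m\in V}\kappa_m$. Let $U$ be the set of nodes outside $V$ from which $V$ can be reached. We call $V$ a \emph{core} if $U$ contains no cycle and no node of $U$ can be reached from $V$. The set of all nodes is a core in any network, and each single node of a feedforward network is a core. Nodes outside $U\cup V$ have no influence on $V$.

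Let $V$ be a core. The rate \emph{offered} to $m\in V$ is the sum of the rates at which the classes of $\N_m$ enter $V$. A \emph{$\delta$-perturbation} replaces the constants $\rho_n$ and $C_k$, $k\in U$, by step functions of time within $\delta$ of them. Let $\Lambda^\delta_m(J)$ be the supremum of the rate offered to $m$, taken over all times, all $\delta$-perturbations started empty, and all configurations of type at most $J$. Put $\Lambda^+_m(J)=\lim_{\delta\downarrow0}\Lambda^\delta_m(J)$.

By uniqueness, $V$ stays empty exactly when no offered rate exceeds the corresponding capacity. This gives the first formula below, and the second is a definition:
\begin{align*}
\kappa_V&=\min\{\kappa(J):\ \Lambda^0_m(J)>C_m\text{ for some }m\in V\},\\
\kappa^+_V&=\min\{\kappa(J):\ \Lambda^+_m(J)\ge C_m\text{ for some }m\in V\}.
\end{align*}
Clearly $\kappa_V^+\le\kappa_V$. Our robustness condition is
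\[
\kappa^+_V=\kappa_V<\infty.\tag{R}
\]
For a network of one node, (R) says that no type of cost less than $\kappa_V$ produces zero drift.

\begin{thm}\label{main}
(a) Let $m$ be a node of an arbitrary subcritical network, with $\kappa_m<\infty$. Let $W^m_{[t]}$ be its content after $\lfloor t\rfloor$ slots, when the system starts with no sessions and empty buffers. For every $T>0$,
\[
\lim_{z\to\infty}z^{\kappa_m}\pr\{W^m_{[Tz]}>z\}=K_m(T)<\infty,\qquad
\liminf_{z\to\infty}z^{\kappa_m}\pr\{W^m(0)>z\}\ge K_m .
\]
(b) Let $V$ be a core. Then $\pr\{W^V(0)>z\}=O(z^{-\kappa})$ for every finite $\kappa\le\kappa_V^+$. If (R) holds, then for every continuous $f:\mathbb R_+^V\to\mathbb R_+$ that is homogeneous of degree one,
\[
\lim_{z\to\infty}z^{\kappa_V}\pr\{f(W(0))>z\}=\sum_{J:\ \kappa(J)=\kappa_V}\nu_J\{f(w)>1\}<\infty .
\]
The limit is positive when $f$ is the total content. For every $m\in V$ with $\kappa_m=\kappa_V$, (R) thus gives
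\[
\pr\{W^m(0)>z\}\sim K_m\,z^{-\kappa_m},\qquad0<K_m<\infty .
\]
\end{thm}

The plan for the upper bound is as follows. We trace the bits that enter $V$ at time $0$ backwards through $U$, which gives a bounded number of times in the past. A session counts as a witness if it is long compared with $z$ and with its distance from these times. We show that all other traffic can be absorbed into a $\delta$-perturbation. An overflow therefore needs witnesses of large total cost, and we then estimate the probability of finding them.

\medskip
\noindent{\bf Proof.} For $\xi>0$, call a session \emph{$\xi$-big} if $s<0$ and $\ell>\xi(z+|s|)$. Let $J^{\xi,z}$ be the type of the $\xi$-big sessions.

\medskip
\noindent\underline{\it Upper bound:}

\medskip
Fix a core $V$ and a finite $\kappa$ with $0<\kappa\le\kappa_V^+$. We prove that $\pr\{W^V(0)>z\}=O(z^{-\kappa})$ and that
\begin{equation}\label{tight}
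\lim_{\xi\downarrow0}\limsup_{z\to\infty}z^\kappa\,\pr\{W^V(0)>z,\ \kappa(J^{\xi,z})<\kappa\}=0 .
\end{equation}
Call a type \emph{cheap} if its cost is less than $\kappa$. There are finitely many, so for some $\delta>0$
\begin{equation}\label{margin}
\Lambda^\delta_m(J)\le C_m-\delta\quad\text{for all $m\in V$ and all cheap $J$}.
\end{equation}
Take $p=\kappa$ and $q\ge2$ with $q\beta_{\min}>\kappa$ in Lemma \ref{short}, and put $H=z^q$. We choose small numbers $\theta$, $\eta\le\theta$ and $\eps$, in this order, and then let $z$ be large. The constants $c$ do not depend on $\theta,\eta,\eps$ or $z$. Number the nodes of $U$ as $1,\dots,u$ so that arcs go from smaller to larger numbers.

\medskip
\noindent\emph{Step 1: a finite horizon.} For $y\ge z$, let $\mathcal E_y$ be the event that no session has $s<0$ and $\ell>\eps(y+|s|)$. Its complement has probability $O(y^{-\beta_{\min}})$. On $\G_z\cap\mathcal E_y$, Lemma \ref{short}(ii) with $d(t)=y+|t|$ gives $e_y(X)\le c\eta$. For small $\eta$, Lemma \ref{stable} then gives
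\begin{equation}\label{apriori}
Q(t)\le\theta(y+|t|),\qquad t\le0 .
\end{equation}
This holds both for the stationary trajectory and for the \emph{restarted} one, which has the same input but is empty at $-H$. From now on we work on $\G=\G_z\cap\mathcal E_H$, whose complement has probability $o(z^{-\kappa})$.

On $[-H,0]$ both trajectories have $Q\le2\theta H$, so $A^k(s,t)\le(t-s)\sum_{n\in\N_k}\rho_n+c\theta H$. Hence each buffer is empty at some time in every subinterval of length $c\theta H$.

Suppose the arrival rates at node $k$ agree in the two trajectories from some time on. By (\ref{refl}) the two contents stay ordered. When the larger reaches zero both are zero, and the departure rates agree afterwards. Apply this to $k=1,\dots,u$. If $\theta$ is small, the rates entering $V$ agree on $[-H/2,0]$.

\medskip
\noindent\emph{Step 2: the witnesses.} Normalize all inputs to vanish at time $0$. Let $\tilde X$ be the linear interpolation of $X$ on a partition of $[-H,0]$ into cells with lengths in $[\sqrt z,2\sqrt z]$. Use tildes for the trajectory of $U$ with input $\tilde X$, started empty at $-H$. By Lemma \ref{short}(i) and (L), it is within $c\sqrt z$ of the restarted trajectory. By Lemma \ref{short}(i) and (\ref{rates}), all its rates lie in $[1/c,c]$.

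Thus $\tilde\phi_k$ has slope at least $1/c$. Its inverse $\sigma_k:[-H,0]\to[-H,0]$ is $c$-Lipschitz and satisfies $\tilde A^k\circ\sigma_k=\tilde D^k$. Define
\begin{equation}\label{times}
\T_{u+1}=\{0\},\qquad\T_k=\T_{k+1}\cup\sigma_k(\T_{k+1}),\qquad d_k(t)=z+\dist(t,\T_k).
\end{equation}
The set $\T_1$ has at most $2^u$ points, and
\begin{equation}\label{dk}
d_1(t)\le\dots\le d_{u+1}(t)=z+|t|,\qquad d_k(\sigma_k(t))\le c\,d_{k+1}(t).
\end{equation}
The \emph{witnesses} are the $d_1$-long sessions.

\medskip
\noindent\emph{Step 3: absorbing the other sessions into a perturbation.} Let $X'$ consist of the witnesses and the rates $\rho_n(\cdot)$ that Lemma \ref{short}(ii) provides for $d=d_1$. For large $z$ we have $|X'-\tilde X|\le c\eta d_1$ on $[-H,0]$. We construct step capacities within $c\eta$ of $C_k$, $k\in U$, such that the trajectory with input $X'$, started empty at $-H$, satisfies
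\begin{equation}\label{shadow}
|D'^k_n-\tilde D^k_n|\le c\eta\,d_{k+1}\quad\text{on }[-H,0].
\end{equation}

Suppose this has been done for the nodes before $k$, and drop the index $k$. The arrivals then satisfy $\sum_n|A'_n-\tilde A_n|\le\gamma d$ with $\gamma=c\eta$. Put $t_0=-H$ and $t_{i+1}=t_i+d(t_i)/2$. On the cell $[t_i,t_{i+1}]$ we have $d(t_i)/2\le d\le3d(t_i)/2$. So increments of $A'$ and $\tilde A$ within the cell differ by at most $3\gamma d(t_i)$.

Assume $|W'-\tilde W|(t_i)\le6\gamma d(t_i)$, which is true for $i=0$. Changing the capacity by $12\gamma$ changes the service available in the cell by $6\gamma d(t_i)$. Hence (\ref{refl}) gives
\begin{align*}
W'(t_{i+1})&\le\tilde W(t_{i+1})+3\gamma d(t_i)&&\text{with capacity }C+12\gamma,\\
W'(t_{i+1})&\ge\tilde W(t_{i+1})-3\gamma d(t_i)&&\text{with capacity }C-12\gamma.
\end{align*}
By continuity, some constant capacity between these two gives
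\[
|W'-\tilde W|(t_{i+1})\le3\gamma d(t_i)\le6\gamma d(t_{i+1}).
\]
We use that capacity on the cell. On the last cell, which is cut at $0$, we use $C$.

Inside each cell, (\ref{refl}) gives $|W'-\tilde W|\le15\gamma d(t_i)\le30\gamma d$. Therefore $|D'-\tilde D|\le31\gamma d$. Now (\ref{fifo}) with $\sigma=\sigma_k(t)$, together with (\ref{dk}), proves (\ref{shadow}).

\medskip
\noindent\emph{Step 4: cheap witnesses cannot fill $V$.} Suppose the witnesses have a cheap type. For small $\eta$, Step 3 has produced a $\delta$-perturbation. By (\ref{rates}) and (\ref{margin}), the rates with which its flows enter $V$ lie in a compact set $\K$ of vectors that are subcritical for $V$. This set does not depend on $\theta,\eta,\eps$ or $z$.

We claim that $[-H,0]$ splits into a bounded number of intervals, on each of which all rates of the perturbed trajectory vary by at most $c\eta$. This holds for $X'$, since the number of witnesses is bounded. Suppose the arrival rates at node $k$ are $a+O(\eta)$ on an interval, and let $c_1$ be a large constant. There are two cases.
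\begin{itemize}
\item If $|a|\ge C_k-c_1\eta$, all bits arriving in the interval leave at rates $C_ka/|a|+O(\eta)$. For bits that wait, this is (\ref{rates}). Bits can pass without waiting only if $|a|=C_k+O(\eta)$, and then it holds too.
\item If $|a|<C_k-c_1\eta$, the content decreases until it vanishes, if it does, and then stays zero for the rest of the interval. The bits leave first at rates $C_ka/|a|+O(\eta)$ and then at rates $a+O(\eta)$.
\end{itemize}
So each node multiplies the number of intervals by at most three, and the claim follows.

Let $Y$ be the input to $V$ obtained by freezing the perturbed rates on each of these intervals. Its rate is $\K$-valued and has a bounded number of jumps. By Steps 1--3, the true input $X^V$ to $V$ satisfies
\[
|X^V(t,0)-Y(t,0)|\le c\eta(z+|t|),\qquad-H/2\le t\le0 .
\]
Also $W^V(-H/2)\le4\theta(z+H/2)$. For small $\theta$ and $\eta$, Lemma \ref{stable} applied to the network $V$ gives $W^V(0)\le z$. We have shown that
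\begin{equation}\label{witness}
\text{on }\G\cap\{W^V(0)>z\}\text{ the witnesses have total cost at least }\kappa .
\end{equation}

\medskip
\noindent\emph{Step 5: counting witnesses.} The set $\T_1$ depends on the witnesses themselves, so we first remove this dependence. For any set $\Pi'$ of sessions, run $U$ with the traffic of $\Pi'$ from the empty state at $-H$, and let $\phi^*_k$ be the resulting departure time maps. Define $\T(\Pi')$ as $\T_1$ is defined in (\ref{times}), but with $\sigma^*_k(t)=\min\{s\ge-H:\phi^*_k(s)=t\}$ in place of $\sigma_k$.

Suppose the traffic of $\Pi'$ is within $\Delta$ of $\tilde X$. Then $|\phi_k^*-\tilde\phi_k|\le c\Delta$ by (L). The lower bound on the slope of $\tilde\phi_k$ gives
\[
|\sigma^*_k(t')-\sigma_k(t)|\le c(\Delta+|t'-t|).
\]
Hence each point of $\T_1$ is within $c\Delta$ of $\T(\Pi')$.

On the event in (\ref{witness}), list the witnesses $x_i=(n_i,s_i,\ell_i)$ by decreasing length. Stop at the first $j$ for which $\beta_{n_1}+\dots+\beta_{n_j}\ge\kappa$, so that $j\le\lceil\kappa/\beta_{\min}\rceil$. Each witness has $\ell_i>\eps z$ and $\dist(s_i,\T_1)<\ell_i/\eps$. Deleting $x_i,\dots,x_j$ leaves an input within $c\ell_i$ of $\tilde X$. Therefore
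\begin{equation}\label{chain}
\ell_i>\eps z,\qquad\dist\big(s_i,\T(\Pi-x_i-\dots-x_j)\big)\le c\ell_i/\eps,\qquad i=1,\dots,j .
\end{equation}

The multivariate Mecke equation \cite[Theorem 4.4]{LP} states that, for measurable $g\ge0$,
\[
\mean\sum g(x_1,\dots,x_j,\Pi-x_1-\dots-x_j)=\int\mean\,g(x_1,\dots,x_j,\Pi)\,\mu(dx_1)\cdots\mu(dx_j),
\]
where the sum is over ordered $j$-tuples of distinct sessions of $\Pi$. Apply it to the indicator of (\ref{chain}). On the right-hand side, the condition on $x_i$ involves the set $\T(\Pi+x_1+\dots+x_{i-1})$, which does not depend on $x_i,\dots,x_j$.

For any set of at most $2^u$ times, the class $n$ sessions with $\ell>y$ that start within $c\ell/\eps$ of the set have $\mu$-measure at most $c\eps^{-1}\mean[\tau_n;\tau_n>y]=O(y^{-\beta_n})$. Integrate over $x_j,\dots,x_1$ in turn, and sum over the finitely many sequences of classes. We obtain a constant $c_\eps$ such that, for $T\ge1$,
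\begin{align}
\pr\{\G,\ W^V(0)>z\}&\le c_\eps z^{-\kappa},\notag\\
\pr\{\G,\ W^V(0)>z,\ \text{some witness is longer than }Tz\}&\le c_\eps T^{-\beta_{\min}}z^{-\kappa}.\label{long}
\end{align}
The first line proves the bound $O(z^{-\kappa})$.

\medskip
\noindent\emph{Step 6: proof of (\ref{tight}).} Suppose no witness is longer than $Tz$, and put $y=Tz/\eps$. Since $d_1(s)\le z+|s|$, the event $\mathcal E_y$ occurs. By (\ref{apriori}) and Step 2, $\tilde W^k(t)\le2\theta(y+|t|)$. If $4\theta\le\min_kC_k$, the identity $\tilde\phi_k(\sigma_k(t))=t$ gives $|\sigma_k(t)|\le2|t|+y$. Hence $\T_1\subset[-2^uy,0]$.

Every witness then has $|s|\le(2^u+1)y$ and $\ell>\eps z$. So all witnesses are $\xi$-big once $\xi$ is small in terms of $T$ and $\eps$. By (\ref{witness}) and (\ref{long}), the left side of (\ref{tight}) is at most $c_\eps T^{-\beta_{\min}}$. Letting $T\to\infty$ proves (\ref{tight}).

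\medskip
\noindent\underline{\it Lower bound and the constant:}

\medskip
Here the network is arbitrary. Fix $\xi>0$, and let $\omega_z$ be the configuration of $\xi$-big sessions, with times and lengths divided by $z$. Its class $n$ intensity, multiplied by $z^{\beta_n}$, converges weakly to the restriction of $\nu_n$ to $\{\ell>\xi(1+|s|)\}$, which is a finite measure. This follows from the tail assumption by Riemann sums and dominated convergence. Let $\nu_J^\xi$ be the corresponding restriction of $\nu_J$. Then the law of $\omega_z$ on $\{J^{\xi,z}=J\}$, multiplied by $z^{\kappa(J)}$, converges weakly to $\nu_J^\xi$. Also, for each $\kappa$,
\begin{equation}\label{dear}
\pr\{\kappa(J^{\xi,z})>\kappa\}=o(z^{-\kappa}).
\end{equation}

The traffic $X^\circ$ of the remaining sessions is independent of $\omega_z$. It equals $X$ with probability tending to one, so $e_z(X^\circ)\to0$ in probability by (\ref{lln}).

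Suppose that along a sequence of realizations $\omega_z\to\omega$ and $e_z(X^\circ)\to0$. Choose $-T$ before all sessions of $\omega$. Lemma \ref{stable}, with the origin moved to $-Tz$, gives $Q(-Tz)=o(z)$. Then (C) gives $W(0)/z\to w(\omega)$. Consequently, for $f$ as in the theorem,
\begin{equation}\label{limit}
z^{\kappa(J)}\pr\{f(W(0))>z,\ J^{\xi,z}=J\}\longrightarrow\nu_J^\xi\{f(w)>1\},
\end{equation}
provided that $\nu_J\{f(w)=1\}=0$. This proviso holds: scaling gives $\nu_J\{f(w)=x\}=x^{-\kappa(J)}\nu_J\{f(w)=1\}$ for all $x>0$, and a $\sigma$-finite measure cannot charge uncountably many disjoint sets.

Take $f(w)=w^m$, sum (\ref{limit}) over the types of cost $\kappa_m$, and let $\xi\downarrow0$. This proves the stationary lower bound in (a).

Now assume (R). After multiplying $f$ by a constant we may suppose that $f(W)\le W^V$. Split $\{f(W(0))>z\}$ according to whether $\kappa(J^{\xi,z})$ is less than, equal to or greater than $\kappa_V$. Apply (\ref{tight}), (\ref{limit}) and (\ref{dear}) respectively, and let $\xi\downarrow0$. This gives the limit in (b). It is finite by the upper bound, and it is positive in the stated cases because $K_m>0$.

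\medskip
\noindent\underline{\it Finite horizon:}

\medskip
To finish (a), keep only the sessions with $s\ge-Tz$ and observe the network at time $0$. The discarded traffic in $[-Tz,0]$ has mean $o(z)$. So (\ref{dear}) and (\ref{limit}) remain true, with starting times restricted to $(-T,0)$. It remains to exclude the types of cost less than $\kappa_m$.

The inputs $X^\omega$ of these types, restricted to $[-T,0]$, form a compact set on which $w^m=0$. By (C) there is $\eta'>0$ such that every input within $\eta'$ of this set, started empty at $-T$, gives $W^m(0)\le1$.

Apply Lemma \ref{short}(ii) with $p=\kappa_m$, $d(t)=z+|t|$ and $\eps=\xi\le\eta$. On $\G_z$, the traffic of the sessions that are not $\xi$-big is within $c\eta(1+T)z$ of a flow of constant rate $\rho$ on $[-Tz,0]$. Those among them that were discarded end by time $-Tz+\xi(1+T)z$. They therefore account for at most $c\eta(1+T)z$ of this traffic.

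For small $\eta$, an overflow on $\G_z$ thus requires retained $\xi$-big sessions of cost at least $\kappa_m$. So for every small $\xi$, the first limit in (a) exists and equals the finite sum
\[
\sum_{J:\ \kappa(J)=\kappa_m}\nu_J^\xi\{w^m>1,\ \text{all }s_i>-T\}.
\]
Letting $\xi\downarrow0$ identifies it as $K_m(T)$. \qed

\begin{rem}
The rates used in \cite{OML} are the solution of (\ref{fixed}) for $a_n=\rho_n+J_nr_n$. By Lemma \ref{basic}(i), they describe the configurations in which all sessions start together and are still active. The static knapsack problem, with the cost summed over all classes, is therefore (\ref{kappa}) restricted to these configurations. Its value is at least $\kappa_m$.
\end{rem}

We now verify (R) in three situations. The second needs some notation. Call $m$ the \emph{root of a tree with one-hop cross traffic} if the following hold: $\{m\}$ is a core; each $k\in U$ has exactly one successor $k^+$ in $U\cup\{m\}$; and each class outside $\N_m$ visits at most one node of $U$. Such a class is \emph{local} at the node it visits.

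Given $J$, let $y_k$ and $y^0_k$ be the sums of $\rho_n+J_nr_n$ and of $\rho_n$ over the classes local at $k$, with $y_m=0$. Starting from the leaves, define
\begin{equation}\label{tree}
x_k=\sum_{\substack{n\in\N_m\\ n\text{ starts at }k}}(\rho_n+J_nr_n)+\sum_{j:\ j^+=k}o_j,\qquad
o_k=\begin{cases}x_k,&x_k+y_k\le C_k,\\[1mm] \dfrac{C_kx_k}{x_k+y_k^0},&x_k+y_k>C_k.\end{cases}
\end{equation}
The static recursion (\ref{fixed}) would have $y_k$ instead of $y_k^0$ in the denominator. The two agree when there are no local classes.

\begin{cor}\label{cases}
(i) Let $V$ be the set of all nodes of an arbitrary network. Then
\[
\kappa_V=\min\Big\{\kappa(J):\ \sum_{n\in\N_m}(\rho_n+J_nr_n)>C_m\text{ for some }m\Big\}.
\]
Condition (R) holds unless a type of smaller cost gives equality at some node.

(ii) Let $m$ be the root of a tree with one-hop cross traffic. Then $\kappa_m=\min\{\kappa(J):x_m>C_m\}$. If this is finite, and $x_k+y_k\ne C_k$ for all $k\in U\cup\{m\}$ and all $J$ with $\kappa(J)<\kappa_m$, then (R) holds for $V=\{m\}$.

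(iii) Let $V$ be any core, and fix the routes and the traffic. For almost all capacity vectors, $\kappa_V\le2\beta_{\min}$ implies (R).

The capacity vectors excluded by the equalities in (i) and (ii) form Lebesgue null sets.
\end{cor}
\begin{proof}
(i) Here $U$ is empty, so $\Lambda^0_m(J)=\Lambda^+_m(J)=\sum_{n\in\N_m}(\rho_n+J_nr_n)$.

(ii) We show by induction from the leaves that the largest total rate at which the classes of $\N_m$ can enter $k$ is $x_k$, and the largest at which they can leave it is $o_k$.

If $x_k+y_k\le C_k$, no bit waits at $k$. Otherwise, let $x\le x_k$ be the arrival rate of these classes and $y\ge y_k^0$ that of the local classes. By (\ref{rates}), the former leave at rate at most $C_kx/(x+y)\le o_k$, whether they wait or not. If none of the equalities $x_k+y_k=C_k$ holds, the same bounds are valid up to $O(\delta)$ in every $\delta$-perturbation.

To attain the bounds, note that the subtrees feeding $k$ carry disjoint sets of classes. Their configurations can be shifted separately in time, so that their peak rates all hold on a common interval. Keep the sessions of the classes of $\N_m$ that start at $k$ active on this interval. The rate is then $x_k$. If $x_k+y_k>C_k$, keep the local sessions active on the first half of the interval only. The bits that arrive just afterwards must wait, and they have $x=x_k$ and $y=y_k^0$. They therefore leave at rate $o_k$.

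Hence $\Lambda_m^0(J)=x_m$. Under the stated assumption, $\Lambda_m^+(J)=x_m<C_m$ whenever $\kappa(J)<\kappa_m$. In both (i) and (ii), the quantity compared with $C_k$ does not depend on $C_k$, so the exceptional sets are null by Fubini's theorem.

(iii) A type of cost below $2\beta_{\min}$ has at most one session. For $m\in V$, the number $\Lambda^0_m(J)$ does not depend on $C_m$. So it suffices to prove that $\Lambda_m^+(J)=\Lambda_m^0(J)$ for these types and almost all $(C_k)_{k\in U}$. This is clear for $J=0$. Otherwise, scale the session to $[0,1]$.

We add the nodes of $U$ in order, and maintain a finite set $\mathcal P$ of times, initially $\{0,1\}$, with two properties. First, the unperturbed rates obtained so far are constant between points of $\mathcal P$, and equal $\rho$ before the first point and after the last. Second, in any $\delta$-perturbation the rates are within $O(\delta)$ of the same constants, once each point of $\mathcal P$ has been moved by $O(\delta)$.

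At the next node $k$, exclude the finitely many values
\[
C_k=A^k(b_0,b)/(b'-b_0),\qquad b_0<b\le b'\text{ in }\mathcal P .
\]
Then no total arrival rate equals $C_k$. Busy periods start at points of $\mathcal P$, and none ends at such a point. Also $\phi_k(b)\notin\mathcal P$ when $b\in\mathcal P$ and $W^k(b)>0$. Add these departure times and the ends of the busy periods to $\mathcal P$. They are distinct, because $\phi_k$ is strictly increasing.

For small $\delta$, the perturbed net input rates have the same signs as the unperturbed ones. By (\ref{refl}), the perturbed busy periods start at the corresponding moved points, and each new point moves by $O(\delta)$. The order of all points is therefore preserved, and (\ref{rates}) gives both properties for the enlarged set. At the end, $\Lambda_m^\delta(J)\le\Lambda_m^0(J)+O(\delta)$.
\end{proof}

\section{Examples}

{\it Example 1: failure of the static exponent.} Take the first example of \cite{OML} without its third class. Class 1 visits node 1 only, and class 2 visits node 1 and then node 2. Let
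\[
\rho_1=\rho_2=1,\qquad r_1=6,\qquad r_2=1,\qquad C_1=4,\qquad\beta_1<\beta_2 .
\]
The static rate into node 2 is $(1+J_2)\min\{1,4/(2+6J_1+J_2)\}$. By (\ref{tree}), the peak rate is $1+J_2$ if $6J_1+J_2\le2$, and $4(1+J_2)/(2+J_2)$ otherwise.

First let $C_2=6/5$. The static problem has the unique solution $J=(0,1)$, so \cite{OML} predicts the order $z^{-\beta_2}$. But $J=(1,0)$ has peak rate $2$. Hence $\kappa_2=\beta_1$, and Corollary \ref{cases}(ii) applies.

To compute the constant, consider one class 1 session on $[0,\ell]$. Its last bit leaves node 1 at time $2\ell$, and that node empties at time $3\ell$. Class 2 leaves node 1 at rate $1/2$ on $[0,2\ell]$, at rate $2$ on $[2\ell,3\ell]$, and at rate $1$ afterwards. So buffer 2 rises with slope $4/5$ to the level $4\ell/5$, and then falls with slope $1/5$. It exceeds $1$ for a time $5(\ell-5/4)^+$. Integrating this in (\ref{const}) gives
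\[
\pr\{W^2(0)>z\}\sim\frac{5\lambda_1\alpha_1}{\beta_1}\Big(\frac45\Big)^{\beta_1}z^{-\beta_1}.
\]
The tail is set by a class that never visits node 2, and the error $\beta_2-\beta_1$ in the static exponent is arbitrary.

Forwarding traffic only at the ends of slots changes these contents by a bounded amount, so it gives the same asymptotics. Nor is the burst special to FIFO. Suppose node 1 is work conserving and shares its capacity in proportion to the rates during the overload on $[0,\ell]$. It must then send $5\ell/2$ bits of class 2 during $[\ell,3\ell]$, while node 2 can serve only $12\ell/5$.

Now let $C_2=5/2$. The static exponent is $2\beta_2$. However, $J=(1,1)$ has peak rate $8/3$. The types of smaller cost are $(0,1)$ and some of the form $(j,0)$. They have peak rate at most $2$ and give none of the equalities in Corollary \ref{cases}(ii). Thus $\pr\{W^2(0)>z\}\sim K_2z^{-\beta_1-\beta_2}$. In this case the overflow needs two sessions, and the class 1 session must end first.

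\medskip
{\it Example 2: a network with a cycle.} As in the second example of \cite{OML}, let two classes have routes $(1,2)$ and $(2,1)$. Suppose $C_1<C_2$, and put
\[
a(J)=\sum_{n=1}^2(\rho_n+J_nr_n),\qquad\kappa=\min\{\kappa(J):a(J)>C_1\}.
\]
Assume that no type of smaller cost has $a(J)=C_1$. By Corollary \ref{cases}(i), the core $V=\{1,2\}$ satisfies (R) with $\kappa_V=\kappa$.

If $a(J)>C_1$, node 1 is overloaded in the solution of (\ref{fixed}). Otherwise node 2 would receive the rate $a(J)$, and node 1 would receive at least $\min\{a(J),C_2\}>C_1$, a contradiction. Hence $\kappa_1=\kappa$ and $\pr\{W^1(0)>z\}\sim K_1z^{-\kappa}$. The analogous statement holds at node 2 if $\kappa_2=\kappa$. If $\kappa<\kappa_2<\infty$, we obtain there only part (a) of the theorem and the stationary bound $o(z^{-\kappa})$.

\medskip
{\it Example 3: condition (R) cannot simply be dropped.} Take one node and one class, with $\rho+r=C$ and $\beta\le1$. Then $\kappa_1=2\beta$, while $\kappa^+_{\{1\}}=\beta$. Suppose one session starts at $-t$ and is still active at time $0$. Any second session that starts in $(-t,-2/r)$ and is longer than $2/r$ makes $w^1>1$. Therefore
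\[
K_1\ge c\int_{2/r}^\infty(t-2/r)\,t^{-1-\beta}\,dt=\infty
\]
for some $c>0$. By Theorem \ref{main}(a), $z^{2\beta}\pr\{W^1(0)>z\}\to\infty$. This is a zero drift case of the kind set aside in \cite{ZBM}.

\section{Conclusion}

In a rate proportional FIFO network, the endings of long sessions matter as well as their simultaneous presence. Allowing for this gives the exponent (\ref{kappa}) and the constant (\ref{const}). When finite, the exponent is exact at every node over long horizons of order $z$. In the stationary regime both are exact at the nodes of smallest exponent in any core that satisfies (R).

Two questions remain open. We do not know whether (R) holds for almost all capacities in every feedforward network. We also have no sharp stationary upper bound behind a cycle that contains a node of smaller exponent. There the backward construction (\ref{times}) does not stop after a bounded number of steps, and the Lipschitz property (L) is not available.

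\begin{thebibliography}{99}
\bibitem{BF} F. Baccelli and S. Foss. Moments and tails in monotone-separable stochastic networks. {\em Ann. Appl. Probab.}, 14:612--650, 2004.
\bibitem{BBJ} S. Borst, O. Boxma and P. Jelenkovi\'c. Reduced-load equivalence and induced burstiness in GPS queues with long-tailed traffic flows. {\em Queueing Systems}, 43:273--306, 2003.
\bibitem{BZ} S. Borst and B. Zwart. Fluid queues with heavy-tailed $M/G/\infty$ input. {\em Math. Oper. Res.}, 30:852--879, 2005.
\bibitem{Br} M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. {\em Queueing Systems}, 22:5--45, 1996.
\bibitem{CBRZ} B. Chen, J. Blanchet, C.-H. Rhee and B. Zwart. Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes. {\em Math. Oper. Res.}, 44:919--942, 2019.
\bibitem{CCL} R. Cominetti, J. Correa and O. Larr\'e. Dynamic equilibria in fluid queueing networks. {\em Oper. Res.}, 63:21--34, 2015.
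\bibitem{KS} R. Koch and M. Skutella. Nash equilibria and the price of anarchy for flows over time. {\em Theory Comput. Syst.}, 49:71--97, 2011.
\bibitem{LP} G. Last and M. Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LiM} P. Lieshout and M. Mandjes. Asymptotic analysis of L\'evy-driven tandem queues. {\em Queueing Systems}, 60:203--226, 2008.
\bibitem{LM} N. Likhanov and R. R. Mazumdar. Loss asymptotics in large buffers fed by heterogeneous long-tailed sources. {\em Adv. in Appl. Probab.}, 32:1168--1189, 2000.
\bibitem{OML} O. Ozturk, R. R. Mazumdar and N. Likhanov. Buffer occupancy asymptotics in rate proportional sharing networks with heterogeneous long-tailed inputs. arXiv:1411.2867, 2014.
\bibitem{RBZ} C.-H. Rhee, J. Blanchet and B. Zwart. Sample path large deviations for L\'evy processes and random walks with regularly varying increments. {\em Ann. Probab.}, 47:3551--3605, 2019.
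\bibitem{ST} A. Sharifnassab and J. N. Tsitsiklis. Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. arXiv:2111.07420, 2021.
\bibitem{UB} M. van Uitert and S. Borst. A reduced-load equivalence for generalised processor sharing networks with long-tailed input flows. {\em Queueing Systems}, 41:123--163, 2002.
\bibitem{ZBM} B. Zwart, S. Borst and M. Mandjes. Exact asymptotics for fluid queues fed by multiple heavy-tailed on-off flows. {\em Ann. Appl. Probab.}, 14:903--957, 2004.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{basic}}

\emph{An entropy balance.} First let the input rates $a_n$ be constant and positive, and ignore nodes that no class visits. Brouwer's theorem, applied to rates $a^m_n\in[0,a_n]$, gives a solution of (\ref{fixed}), and all its entries are positive. The linear functions with these slopes form a trajectory that is empty at time $0$.

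Now take any trajectory on $[0,T]$ with the same input. Let $\Phi(x,y)=x\log(x/y)-x+y\ge0$. Fix a node and drop its index. Write $\bar a_n$ for its arrival rates in the chosen solution of (\ref{fixed}), $\bar a$ for their sum, and $S=\min\{1,C/\bar a\}$. Put
\[
\Delta=\sum_n\int_0^T\big[\Phi(\dot A_n,\bar a_n)-\Phi(\dot D_n,S\bar a_n)\big]dt .
\]
When we sum over the nodes, the terms telescope along each route. The term at the entrance vanishes, and the one at the exit is subtracted. Hence
\begin{equation}\label{sum}
\sum_m\Delta_m\le0 .
\end{equation}

The function $h=\sum_nF_n'\log(F_n'\bar a/\bar a_n)$ is bounded, and it is nonnegative because it is a relative entropy. Let $G(t)=\int_{D(t)}^{A(t)}h(v)\,dv$. By (T2) and a change of variables,
\begin{equation}\label{split}
\Delta=G(T)-G(0)+\int_0^T\big[\Phi(\dot A,\bar a)-\Phi(\dot D,S\bar a)\big]dt .
\end{equation}
Almost everywhere, $\dot D=C$ on $\{W>0\}$ and $\dot D=\dot A\le C$ on $\{W=0\}$. If $\bar a\le C$, the integral in (\ref{split}) therefore equals
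\begin{equation}\label{under}
\log(C/\bar a)\,\big[W(T)-W(0)\big]+\int_0^T\Phi(\dot A,C)\,{\bf 1}_{\{W>0\}}\,dt .
\end{equation}
If $\bar a>C$, its integrand is nonnegative and vanishes only where $\dot A=\bar a$. Indeed, on $\{W>0\}$ it equals $\Phi(\dot A,\bar a)$, and on $\{W=0\}$ we use that $\Phi(x,y)$ is strictly increasing in $y\ge x$.

\medskip
\emph{Part (i) for constant rates.} Let $Q(0)=0$. Classes of rate zero carry nothing and can be deleted. The preceding formulas show that each $\Delta_m\ge0$, so all of them vanish by (\ref{sum}).

If $\bar a\le C$, (\ref{under}) forces $\dot W=0$ almost everywhere, so $D=A$. If $\bar a>C$, then $\dot A=\bar a$ and $\dot D=C$. In both cases $D(t)=A(St)$, and (T2) gives $D_n(t)=A_n(St)$. By induction along each route, the trajectory is the linear one.

\medskip
\emph{Part (i) in general.} Let $t^*$ be the supremum of the times $t$ such that, on every interval $[t_0,t']$ with $t'\le t$, the trajectory exists, is unique and is right-linear. By continuity this remains true on $[t_0,t^*]$. Suppose $t^*<t_1$.

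Consider a node with $W(t^*)>0$. Any continuation has $\dot D=C$ for a short time, during which only bits that arrived before $t^*$ are served. Let $s<t^*$ be the last time with $A(s)=D(t^*)$. Just after $s$ the arrival rates are constant, with a positive sum. By (T2), the departure rates just after $t^*$ are therefore determined and constant.

Cut the routes at all such nodes. The remaining nodes form an empty network, whose input rates are constant for a short time. By the case already proved, it has exactly one trajectory, which is linear. So the whole trajectory has a unique right-linear continuation beyond $t^*$. This is a contradiction.

\medskip
\emph{Part (ii).} Let $t_0=0$ and $a\in\K$, so that $a^m_n=a_n$. All constants below are uniform over $\K$. Put $\bar a^m=\sum_{n\in\N_m}a_n$ and
\[
\mathcal H=\sum_m\big[G_m+\log(C_m/\bar a^m)\,W^m\big].
\]
Then $Q/c\le\mathcal H\le cQ$. By (\ref{sum})--(\ref{under}),
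\[
\mathcal H(T)+\sum_m\int_0^T\Phi(\dot A^m,C_m)\,{\bf 1}_{\{W^m>0\}}\,dt\le\mathcal H(0).
\]
In particular, an empty network stays empty. All rates are bounded, so $\Phi(\dot A^m,C_m)\ge(\dot A^m-C_m)^2/c$. The Cauchy--Schwarz inequality then gives $\int_0^T|\dot W^m|\,dt\le c\sqrt{TQ(0)}$.

Let $R=Q(0)+\sqrt{TQ(0)}$. The interval $[0,\phi_m(0)]$ has length at most $cQ(0)$. On the rest of $[0,T]$ substitute $t=\phi_m(s)$, and use $D^m_n\circ\phi_m=A^m_n$ and $\dot\phi_m=1+\dot W^m/C_m$. This gives
\[
\int_0^T|\dot D^m_n-a_n|\,dt\le cQ(0)+\int_0^T|\dot A^m_n-a_n\dot\phi_m|\,ds\le cR+\int_0^T|\dot A^m_n-a_n|\,ds .
\]
By induction along the routes, $\int_0^T|\dot D^m-\bar a^m|\,dt\le cR$ for every $m$.

On $\{W^m>0\}$ the integrand equals $C_m-\bar a^m\ge1/c$. So the set $\{t\le T:Q(t)>0\}$ has measure at most $cR$. If $T=BQ(0)>0$ and $B$ is large, this is less than $T$. The network is therefore empty at some time in $[0,BQ(0)]$, and it stays empty afterwards. \qed

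\end{document}
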